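# Basis Function Completion for Cost Approximation in MDP: A Polynomial Bound in Every Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far a set of $s$ basis functions must be enlarged before its span is closed, up to relative error $\epsilon$, under the transition matrix of a given policy. We show that $(2s/\epsilon)^\kappa$ functions suffice, where $\kappa$ is an absolute constant. This holds for every finite Markov chain and every norm in which the transition matrix is nonexpansive, including the maximum norm. The bound depends on neither the number of states nor the norm. For discount factor $\alpha$, it gives a basis of size polynomial in $s/(1-\alpha)$ on which value iteration with nearest-point projection is stable for all one-stage costs. For nonexpansive linear operators on Banach spaces, we prove the same bound under a Fredholm index condition, and we show that this condition is necessary. These are existence results with a large exponent. They do not extend to optimal stopping, where a quarter of the full dimension may be needed.**

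## I. Overview

We study the evaluation of a policy in a discounted Markov decision process (MDP) with $n$ states. The cost vector $J$ is the fixed point of

$$T(x)=g+\alpha Px,$$

where $P$ is the transition matrix, $g$ is the one-stage cost vector, and $\alpha\in(0,1)$. Given a subspace $V$ and a projection mapping $\Pi$ onto it, one approximates $J$ by solving

$$x=\Pi\big(T(x)\big), \tag{1}$$

or by iterating its right-hand side. Yu and Bertsekas [1], following Menache, Mannor, and Shimkin [2], tune the subspace by gradient methods. They formulate Eq. (1) for a general projection mapping, and analyze the Euclidean case. Behind any such method is a question of existence: is there a small subspace that retains the designer's basis functions and on which Eq. (1) is well behaved?

The property usually required is the following. We call $V$ *$\epsilon$-complete* in a norm $\|\cdot\|$ if

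$$\operatorname{dist}(Pv,V)\le\epsilon\|v\|,\qquad\forall\, v\in V. \tag{2}$$

This is the homogeneous, single-policy form of the assumption of low inherent Bellman error. That assumption is made in weighted $L_p$ norms by Munos and Szepesvári [3], and in the maximum norm by Zanette et al. [4]. There are two obstacles to obtaining it by adding basis functions:

- Every added function creates a new requirement, since its image under $P$ must be approximated too.
- The norm in which every transition matrix is nonexpansive is the maximum norm. Orthogonal decompositions are then unavailable, and passing to a Euclidean norm can cost the square root of the dimension.

Our main result is that, whenever $\|P\|\le1$, every $s$-dimensional subspace is contained in an $\epsilon$-complete subspace of dimension polynomial in $s/\epsilon$. For infinite state spaces there is an exact alternative. Either the same polynomial bound holds, or some finite set of basis functions has no finite completion for small $\epsilon$.

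The closest work in dynamic programming is by Ghosh and Bellemare [5]. They use Eq. (2) in a Euclidean norm to prove stability of temporal difference (TD) methods. They also give a test for a Krylov subspace to satisfy it, but no bound on the dimension needed. Chang et al. [6] learn nearly complete features from a class that is assumed to contain them. The optimal error factors in [7], [8] concern a fixed basis.

The classical remedy in the maximum norm is to use a nonexpansive approximation, as in state aggregation [9], [10]. However, the range of a nonexpansive linear projection is then isometric to a space with the maximum norm. It can contain a nearly Euclidean $s$-dimensional subspace only if its dimension is exponential in $s$.

In operator theory, the existence of finite completions for all finite-dimensional subspaces and all $\epsilon$ is Halmos's notion of quasitriangularity [11]. In Hilbert space, Douglas and Pearcy [12] proved that an index condition is necessary for it, and Apostol, Foiaş, and Voiculescu [13] proved that the condition is sufficient. Banach space versions were also studied [14], and we claim no priority for the qualitative statement. To our knowledge, the polynomial bound, uniform over operators and norms, is new.

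Our proof has two parts. First, after a small perturbation and the removal of a small invariant subspace, we split each basis function into pieces localized near points at which the operator has many approximate eigenvectors. Second, we choose approximate eigenvectors that can be permuted at small cost in the given norm, and use them to close the Krylov sequences of the pieces. The use of an auxiliary shift for this purpose is in the spirit of [13] and of Berg [15].

Section II states the result and applies it to Eq. (1). Sections III and IV contain the two parts of the proof, and Section V combines them. Section VI gives lower bounds, including one for optimal stopping.

## II. The Case of Linear Equations: Completion and Policy Evaluation

### A. The Main Result

Let $X$ be a real Banach space and $P$ a bounded linear operator on it. The main case is $X=\Re^n$ with the maximum norm. We extend $P$ to the complexification $\mathcal X=X+iX$, with norm

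$$\|x+iy\|=\sup_t\|x\cos t-y\sin t\|.$$

The extension has the same operator norm, and conjugation is an isometry.

Recall that an operator $A$ is upper semi-Fredholm if it has closed range and finite-dimensional kernel. Equivalently, it is bounded below on a closed subspace of finite codimension. Its index is $\dim\ker A-\operatorname{codim}\operatorname{range}A$, which may be $-\infty$. We use the condition

**(I)** *There is no $z\in\mathbb C$ for which $z-P$ is upper semi-Fredholm with negative index.*

In finite dimensions every index is zero, so (I) always holds.

**Proposition 1.** *There is an absolute constant $\kappa$ such that the following holds for every real Banach space $X$ and every linear operator $P$ on $X$ with $\|P\|\le1$.*

*(a) Assume (I). For every subspace $S$ of finite dimension $s\ge1$ and every $\epsilon\in(0,1]$, there is an $\epsilon$-complete subspace $V\supset S$ with*

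$$\dim V\le(2s/\epsilon)^\kappa.$$

*(b) If (I) fails, there are a finite-dimensional $S$ and an $\epsilon>0$ such that no finite-dimensional $V\supset S$ is $\epsilon$-complete.*

Part (a) is proved in Sections III–V. Part (b) is the obstruction of [12].

*Proof of (b):* Let $A=z-P$ be upper semi-Fredholm with negative index, and let $r=\dim\ker A$. Choose an $(r+1)$-dimensional subspace $W$ meeting the range of $A$ only at $0$. Choose a bounded linear map $C:\mathcal X\to\mathbb C^r$ that is injective on $\ker A$. The operator

$$\mathcal A(x,w)=(Ax+w,\,Cx)$$

on $\mathcal X\oplus W$ is injective and upper semi-Fredholm. It is therefore bounded below by some $\gamma>0$, where direct sums carry the sum norm.

Let $S$ be spanned by the real and imaginary parts of the vectors of $W$. Let $V\supset S$ be finite-dimensional and $\epsilon$-complete, and put $\mathcal V=V+iV$. Every $u\in\mathcal A(\mathcal V\oplus W)$ is within $(2\epsilon/\gamma)\|u\|$ of $\mathcal V\oplus\mathbb C^r$.

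The first of these two spaces has the larger dimension. By the Krein–Krasnosel'skii–Milman lemma [16, Ch. IV, §2], it contains a nonzero $u$ whose distance from the second is $\|u\|$. Hence $\epsilon\ge\gamma/2$. ■

**Example 1.** Condition (I) holds if the spectrum of $P$ has empty interior, because the index is locally constant. This covers compact transition operators and invertible deterministic dynamics in the supremum norm.

It fails for $(Pf)(t)=f(2t\bmod1)$ on the continuous functions on the circle, since this $P$ is an isometry that is not onto. Nevertheless, Prop. 1(a) applies to every finite-state discretization of this chain, with a bound independent of the mesh. □

### B. Consequences for the Projected Equation

Let $\Pi(y)$ be the set of points of $V$ nearest to $y$. For the maximum norm on $\Re^n$, such a point is found by linear programming. Without completeness, the iteration associated with Eq. (1) can diverge even when $J\in V$.

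**Example 2** (after [9])**.** Two states both move to the second state. Let $g=0$, and let $V$ be spanned by $\phi=(1,2)'$. In the maximum norm, the point of $V$ nearest to $T(r\phi)$ is $\frac43\alpha r\phi$. The iteration diverges from every $r\neq0$ if $\alpha>3/4$. □

**Proposition 2.** *Let $\|P\|\le1$, assume (I), and let $S$ have finite dimension $s\ge1$. For $\beta\in(0,\frac12]$ there is a subspace $V\supset S$, of dimension at most $\big(2s/(\beta(1-\alpha))\big)^\kappa$, such that the following hold for every $g\in X$.*

*(a) Every sequence in $V$ with $x_{t+1}\in\Pi(T(x_t))$ satisfies*

$$\|x_t-J\|\le\Big(\frac{1+\alpha}2\Big)^t\|x_0-J\|+\frac4{1-\alpha}\operatorname{dist}(J,V).$$

*(b) The projected equation $x\in\Pi(T(x))$ has a solution. Every solution $x^*$ satisfies*

$$\|x^*-J\|\le\frac{4\operatorname{dist}(J,V)}{1-\alpha},\qquad \|x^*-T(x^*)\|\le\frac{1+\beta}{1-\beta}\min_{v\in V}\|v-T(v)\|.$$

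*Proof:* Take $V$ from Prop. 1 with $\epsilon=\beta(1-\alpha)$. Let $v\in\Pi(J)$ and $e=\|v-J\|$. For $x\in V$, write

$$T(x)=J+\alpha P(v-J)+\alpha P(x-v).$$

Then $\operatorname{dist}(T(x),V)\le(1+\alpha+\alpha\epsilon)e+\alpha\epsilon\|x-J\|$. So every $\bar x\in\Pi(T(x))$ satisfies

$$\|\bar x-J\|\le\tfrac{1+\alpha}2\|x-J\|+2e.$$

This gives (a) and the first bound in (b). Existence follows from Kakutani's theorem on the set $\{x\in V:\|x-J\|\le4e/(1-\alpha)\}$.

Finally, let $v\in V$ be arbitrary. Then

$$\|x^*-T(x^*)\|=\operatorname{dist}(T(x^*),V)\le\|v-T(v)\|+\epsilon\|x^*-v\|.$$

Also $(1-\alpha)\|x^*-v\|\le\|x^*-T(x^*)\|+\|v-T(v)\|$. Combining these gives the second bound. ■

The basis does not depend on $g$, and $\operatorname{dist}(J,V)\le\operatorname{dist}(J,S)$. Part (b) also connects the two settings of [1]: on the completed basis, the projected equation nearly solves the problem of minimizing the Bellman error.

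## III. Localization of the Basis Functions

### A. Notation and Two Lemmas

Throughout Sections III–V, $m$ is an integer larger than a suitable absolute constant, and

$$M=m^{12},\quad k=M^{104},\quad \tau=M^{-100},\quad \delta=m^{-4},\quad d=m^2.$$

We write $a\preceq b$ if $a\le m^{O(1)}b$, with an absolute constant in the exponent. A quantity that is $\preceq2^{-d}$ is therefore smaller than any fixed negative power of $m$ when $m$ is large. We use $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ for the Euclidean, sum, and maximum norms of coordinate vectors.

We tile the square $[-4,4]^2\subset\mathbb C$ by $\nu=64m^8$ squares of side $\delta$, called *cells*. The open disc of radius $r$ about the center of cell $c$ is $D_c(r)$.

The ambient complex Banach spaces below carry an isometric conjugation. A map is *real* if it commutes with conjugation, and a complex subspace is *real* if it is invariant under conjugation. A quotient by a real subspace inherits an isometric conjugation.

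We use two standard facts. First, the semi-Fredholm property and the index are unchanged by finite-rank perturbations, and by passing to the quotient by a finite-dimensional invariant subspace [16, Ch. IV, §5]. Thus both operations preserve (I). Second, every finite-dimensional subspace has an Auerbach basis: its vectors and coordinate functionals all have norm one. We extend these functionals to the whole space by the Hahn–Banach theorem.

The first lemma is a variant of the estimates used in smoothed analysis [17].

**Lemma 1.** *Let $p,p'\ge1$, and let $\mathcal K$ be a complex space of dimension $p$. Let $L:\mathcal K\to\mathbb C^p$ and $C:\mathcal K\to\mathbb C^{p'}$ be linear, and assume that $(|Lw|^2+|Cw|^2)^{1/2}$ is a norm on $\mathcal K$. Let $G$ be a real $p\times p'$ matrix with independent entries uniform on $[-\eta,\eta]$, where $0<\eta\le1$. Then the smallest singular value of $L+GC$ is at most $t$ with probability at most $4p^2p't/\eta$.*

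*Proof:* We may assume $t\sqrt p<1/2$. For each $i$, choose a unit vector $w_i$ annihilated by all rows of $L+GC$ other than row $i$, as a function of those rows. Let $r_i$ be row $i$ applied to $w_i$.

If all $r_i$ are nonzero, the vectors $w_i/r_i$ are the columns of the inverse. The event in question therefore implies $|r_i|\le t\sqrt p$ for some $i$.

If $|Cw_i|\le1/(4\sqrt{pp'})$, then $|r_i|=|(L+GC)w_i|\ge1/2$. Otherwise some coordinate of $Cw_i$ has modulus at least $1/(4p'\sqrt p)$. Condition on all entries of $G$ except the one in row $i$ that multiplies this coordinate. Then $|r_i|\le t\sqrt p$ has probability at most $4pp't/\eta$. Now sum over $i$. ■

The second lemma uses a determinant argument familiar from the theory of $s$-numbers [18].

**Lemma 2.** *Let $A$ be a bounded operator. Suppose every closed subspace of codimension less than $r$ contains a unit vector $x$ with $\|Ax\|\le\gamma$. Then $\|Ax\|\le2r^2\gamma\|x\|$ on some $r$-dimensional subspace.*

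*Proof:* Let $\Delta_l$ be the supremum of $|\det(f_i(x_j))_{i,j\le l}|$ subject to $\|f_i\|\le1$, $\|x_j\|\le1$, and $\|Ax_j\|\le\gamma$. Set $\Delta_0=1$.

For $l<r$ we can append an admissible unit vector in $\bigcap_i\ker f_i$, together with its norming functional. Hence $\Delta_{l+1}\ge\Delta_l$.

Choose an $r\times r$ system whose determinant has modulus at least $\Delta_r/2$. By Cramer's rule, the entries of its inverse have modulus at most $2$. Thus $x=\sum_ja_jx_j$ implies $|a|_1\le2r^2\|x\|$. The span of the $x_j$ is the required subspace. ■

### B. Removing Points with Few Approximate Eigenvectors

Let $P_1$ satisfy (I). We call $z$ *$\gamma$-thin* for $P_1$ if $A=z-P_1$ is Fredholm of index at most $k$, and there is a subspace $W$ of dimension at most $k$ such that

$$\|A^*f\|\ge\gamma\|f\|\quad\text{for all functionals }f\text{ vanishing on }W. \tag{3}$$

By duality, Eq. (3) says that $A$ is onto modulo $W$, with modulus of surjectivity at least $\gamma$. Consequently:

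- Every $v$ can be written as $Ax+w$, with $w\in W$ and $\|x\|\le2\|v\|/\gamma$.
- The space $N=A^{-1}(W)$ has dimension $\dim W+\operatorname{ind}A\le2k$, and $\operatorname{dist}(x,N)\le\|Ax\|/\gamma$ for all $x$.
- After a finite-rank perturbation of norm at most $\gamma'<\gamma$, the point is $(\gamma-\gamma')$-thin. It remains so in a quotient by a finite-dimensional invariant subspace.

Fix $\sigma=\tau/\big(4k^2(2k+1)\big)$.

**Lemma 3.** *Let $P_1$ be a real operator on a space $\mathcal X_1$, satisfying (I) and $\|P_1\|\le2$. Let $\mathcal T$ be a set of cells such that every point of $\Omega=\bigcup_{c\in\mathcal T}D_c(3\delta)$ is $\sigma$-thin.*

*Then there are a real finite-rank perturbation $P'$ of $P_1$, with $\|P'-P_1\|\le\sigma/\nu$, and a real $P'$-invariant subspace $E$, with $\dim E\preceq1$, having the following property. If $q$ is the quotient map and $\bar P$ is the operator induced by $P'$, there are operators $\bar F(z):\mathcal X_1\to\mathcal X_1/E$, analytic on $\Omega$, such that*

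$$(z-\bar P)\bar F(z)=q,\qquad \|\bar F(z)\|\preceq1\ \text{ on }\bigcup_{c\in\mathcal T}D_c(2\delta).$$

*Proof:* Put $K=8(2k+1)/\sigma$. Choose a $1/(4K)$-net in $\Omega$ of size $\preceq1$.

*Inputs and outputs.* At each net point $z'$, take an Auerbach basis of $W$ and Auerbach coordinate functionals $f_l$ of $N$. Comparing $x$ with a nearest point of $N$ gives

$$\|x\|\le\frac{2k+1}{\sigma}\|(z'-P_1)x\|+\sum_l|f_l(x)|.$$

Collect the real and imaginary parts of all these basis vectors as the columns of a real map $B:\mathbb C^p\to\mathcal X_1$. Similarly write each functional as $f'+if''$ with $f',f''$ real, and collect these in a real map $C:\mathcal X_1\to\mathbb C^{p'}$. Pad with zeros if necessary so that $p,p'\ge1$. Then $p,p',\|B\|,\|C\|\preceq1$.

Let $|z-z'|\le1/(4K)$ and $A=z-P_1$. The preceding inequality, and Eq. (3) with $\gamma=\sigma/2$, give

$$\|x\|\preceq\|Ax\|+|Cx|\quad\text{for all }x, \tag{4}$$

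$$\text{every }v\text{ equals }Ax+Ba\text{ for some }x,a\text{ with }\|x\|+|a|\preceq\|v\|. \tag{5}$$

In particular, $A$ is Fredholm on this disc, with a constant index $\iota\in[0,k]$.

*A random right inverse.* Draw a $(p+k)\times p'$ matrix as in Lemma 1. Let $G$ be its first $p$ rows and $G_\iota$ the next $\iota$ rows. Put $P'=P_1-BGC$. Choose $\eta$, with $\eta^{-1}\preceq1$, so that $\|BGC\|\le\sigma/\nu$ always.

By Eq. (5), the space $\mathcal K=\{(x,a):Ax+Ba=0\}$ has dimension $p+\iota$. On this space,

$$(z-P')x=B(GCx-a),\qquad \|x\|\preceq|a|+|Cx|.$$

Apply Lemma 1 to the map

$$(x,a)\mapsto(GCx-a,\ G_\iota Cx).$$

If its smallest singular value exceeds $t$, then for all $u,u'$ we can solve

$$(z-P')x=Bu,\qquad G_\iota Cx=u',\qquad \|x\|\preceq(|u|+|u'|)/t.$$

Together with Eq. (5), this shows that $x\mapsto((z-P')x,G_\iota Cx)$ is onto $\mathcal X_1\oplus\mathbb C^\iota$. It is also injective, since a vector $x$ in its kernel gives the vector $(x,GCx)$ in the kernel of the map on $\mathcal K$. Its inverse has norm $\preceq1+1/t$.

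Let $F(z)v$ be this inverse applied to $(v,0)$, and set $\|F(z)\|=\infty$ when the inverse does not exist. We have shown that $\Pr(\|F(z)\|>t)\preceq1/t$, so $\mathbb E\|F(z)\|^{1/2}\preceq1$. Fix a realization for which

$$\int_\Omega\|F(z)\|^{1/2}\,d\mathrm{Area}(z)+\sum_{z'}\|F(z')\|^{1/2}\preceq1. \tag{6}$$

*Removing the poles.* Fix a net point $z'$ and write $F_0=F(z')$. With $\zeta=z'-z$,

$$F(z)=F_0(I-\zeta F_0)^{-1} \tag{7}$$

on the disc about $z'$, whenever either side exists.

The point $z'$ is $\sigma/2$-thin for $P'$. Hence there is a subspace $N'$ of dimension at most $2k$ with $\operatorname{dist}(F_0v,N')\le2\|v\|/\sigma$ for all $v$. Using a projection onto $N'$ of norm at most $2k$, write

$$F_0=F_1+F_2,\qquad \|F_1\|\le K,\quad \operatorname{rank}F_2\le2k,\quad\|F_2\|\preceq1.$$

Outside the closed disc of radius $K$, the spectrum of $F_0$ consists of eigenvalues. By the Weinstein–Aronszajn formula [16, Ch. IV, §6], their reciprocals, counted with algebraic multiplicity, are the zeros in $|\zeta|<1/K$ of

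$$\det\big(I-\zeta(I-\zeta F_1)^{-1}F_2\big).$$

This function equals $1$ at $0$ and has modulus at most $(1+\|F_2\|/K)^{2k}$ for $|\zeta|\le1/(2K)$. By Jensen's formula, it has at most $2k\log_2(1+\|F_2\|/K)\preceq1$ zeros in $|\zeta|\le1/(4K)$.

Let $E_{z'}$ be the corresponding spectral subspace of $F_0$. It is $P'$-invariant, because $F_0E_{z'}=E_{z'}$ and $(z'-P')F_0=I$. Let $E$ be the sum of all the $E_{z'}$ and their conjugates.

The singular parts of Eq. (7) take values in $E$. Thus $qF(z)$ extends to an analytic function $\bar F$ on $\Omega$, which satisfies the required identity. Finally, $\|\bar F\|^{1/2}$ is subharmonic. Averaging it over discs of radius $\delta$ and using Eq. (6) gives the required bound. ■

### C. Splitting the Basis Functions

The pieces below are discrete contour moments, as used in eigenvalue computation [19]. The contours may pass through the spectrum. A further small perturbation lets us solve the resolvent equation with a polynomial bound at the finitely many quadrature nodes, which is all we need.

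**Proposition 3.** *Let $\|P\|\le1$ and assume (I). Let $b_1,\dots,b_s\in X$ have norm at most one, with $s\le m$. There are a real subspace $E\subset\mathcal X$ with $\dim E\preceq1$, and a real operator $\hat P$ on $\mathcal X/E$, such that the quotient map $q$ satisfies*

$$\|\hat Pq-qP\|\le2\tau.$$

*Moreover, there is a set $\mathcal R$ of cells, with a number $\lambda_c\in\mathbb C$, a $k$-dimensional subspace $Z_c$, and vectors $u_{c,a,l}$ $(1\le a\le s,\ 0\le l<d)$ for each $c\in\mathcal R$, such that $\|u_{c,a,l}\|\preceq1$ and*

$$\|(\hat P-\lambda_c)h\|\le2\tau\|h\|,\qquad h\in Z_c, \tag{8}$$

$$\|(\hat P-\lambda_c)u_{c,a,l}-8\delta\,u_{c,a,l+1}\|\preceq2^{-d}, \tag{9}$$

$$\Big\|qb_a-\sum_{c\in\mathcal R}u_{c,a,0}\Big\|\preceq2^{-d}. \tag{10}$$

*In Eq. (9), $u_{c,a,d}$ is taken to be zero.*

*Proof: Classification of the cells.* Start with $P_0=P$ and put $\sigma_r=(2-r/\nu)\sigma$. Let $\mathcal T_r$ be the set of cells $c$ for which every point of $D_c(3\delta)$ is $\sigma_r$-thin for $P_r$. Apply Lemma 3 to $P_r$ and $\mathcal T_r$, and let $P_{r+1}$ be the resulting quotient operator.

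We have $\mathcal T_r\subset\mathcal T_{r+1}$, and $\mathcal T_0$ contains the cells along the boundary of the square. Thus $\mathcal T_{r+1}=\mathcal T_r$ for some $r<\nu$. Stop there, write $\bar P=P_{r+1}$, and let $q:\mathcal X\to\mathcal X/E$ be the composite quotient map. Then $\dim E\preceq1$ and $\|\bar Pq-qP\|\le\sigma\le\tau$.

Call the cells of $\mathcal T_r$ *regular*, and let $\mathcal R$ consist of the others. Let $B:\mathbb C^s\to\mathcal X/E$ have columns $qb_a$. The last application of Lemma 3 gives an analytic solution of

$$(z-\bar P)x_0(z)=B,\qquad\|x_0(z)\|\preceq1,$$

on the union $\Omega'$ of the discs $D_c(2\delta)$ of regular cells.

*Approximate eigenspaces.* For $c\in\mathcal R$, choose $\lambda_c\in D_c(3\delta)$ that is not $2\sigma$-thin for $\bar P$. Put $A=\lambda_c-\bar P$ and $\gamma=2(2k+1)\sigma$.

Suppose $A$ is bounded below by $\gamma$ on a closed subspace $\mathcal Y$ of codimension less than $k$. By (I),

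$$0\le\operatorname{ind}A=\operatorname{codim}\mathcal Y-\operatorname{codim}A\mathcal Y.$$

Thus $A\mathcal Y$ has codimension less than $k$. Lifting an Auerbach basis of its quotient gives a projection onto $A\mathcal Y$ of norm at most $2k+1$. If $W$ is the kernel of this projection, every $v$ equals $Ax+w$ with $w\in W$ and $\|x\|\le\|v\|/(2\sigma)$. This makes $\lambda_c$ a $2\sigma$-thin point, a contradiction.

Lemma 2 therefore gives a $k$-dimensional $Z_c$ on which $A$ has norm at most $2k^2\gamma=\tau$.

*Solutions at the nodes.* Place the $d$ Gauss–Legendre nodes on each edge of the tiling. At every node $z$ there is an $s$-dimensional subspace $\mathcal K_z\subset(\mathcal X/E)\oplus\mathbb C^s$ on which

$$\|(z-\bar P)x+Bw\|\le2^{-d}\|x\|. \tag{11}$$

Indeed, if $z-\bar P$ is upper semi-Fredholm, the operator on the left has index at least $s$, and we can choose $\mathcal K_z$ in its kernel. Otherwise Lemma 2 applies with arbitrarily small $\gamma$, and we take $w=0$.

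Collect Auerbach functionals for the $x$-components of all these spaces in a real map $C$, as before. Then $\|x\|\le|Cx|_1$ on every $\mathcal K_z$. Put $\hat P=\bar P-BGC$, with $G$ as in Lemma 1. Choose $\eta$, with $\eta^{-1}\preceq1$, so that $\|BGC\|\le\tau$ and $\|GCx_0(z)\|\le1/2$ on $\Omega'$. This gives Eq. (8) and the bound on $\hat Pq-qP$.

By Lemma 1 and a union bound, we can fix $G$ so that all the maps $(x,w)\mapsto GCx-w$ on the spaces $\mathcal K_z$ have inverses of norm $\preceq1$. Solving for the $a$th unit vector and using Eq. (11), we obtain vectors $x_a(z)$ with

$$\|x_a(z)\|\preceq1,\qquad\|(z-\hat P)x_a(z)-qb_a\|\preceq2^{-d}. \tag{12}$$

At nodes belonging to a regular cell, we use instead the columns of

$$x_0(z)\big(I+GCx_0(z)\big)^{-1}.$$

These are analytic on $\Omega'$ and satisfy Eq. (12) with zero error.

*The moments.* Let $\omega_{c,z}$ be the quadrature weights for $\frac1{2\pi i}\oint_{\partial c}$. Their moduli sum to at most one, and the quadrature annihilates polynomials of degree less than $d$. For $c\in\mathcal R$, define

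$$u_{c,a,l}=\sum_{z\in\partial c}\omega_{c,z}\Big(\frac{z-\lambda_c}{8\delta}\Big)^l x_a(z).$$

Since $|z-\lambda_c|\le4\delta$, this expression has norm $\preceq2^{-l}$, also for $l=d$. Apply $\hat P-\lambda_c$ and use Eq. (12). The coefficient of $qb_a$ vanishes, which proves Eq. (9).

On each edge of a regular cell, Taylor expansion about the center shows that the quadrature of $x_a$ differs from its integral by $\preceq2^{-d}$. By Cauchy's theorem, the quadrature around a regular cell therefore has norm $\preceq2^{-d}$.

Now add the quadratures around all cells. The interior edges cancel. On the outer boundary, $x_a(z)=(z-\hat P)^{-1}qb_a$, and the normalized contour integral is $qb_a$. This proves Eq. (10). ■

## IV. Nearly Exchangeable Vectors in an Arbitrary Norm

We will shift approximate eigenvectors within all the spaces $Z_c$ at once, with weight $8\delta$. There can be of order $\delta^{-2}$ such spaces. A loss equal to the square root of the dimension would therefore cancel the gain from $\delta$. The next result gives a smaller loss.

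**Proposition 4.** *Let $Z_j$, $j\in\mathcal J$, be at most $M$ subspaces of dimension $k$, not necessarily distinct, in a complex Banach space with an isometric conjugation. Let $Y$ be a real-linear map from $\mathbb C^{\mathcal J}$ to the real part of that space, with $\|Yy\|\le2^M|y|_\infty$.*

*There are $h_j\in Z_j$, with $\|h_j\|\le M^{97}$, such that $Hy=\operatorname{Re}\sum_jy_jh_j$ satisfies*

$$\max\{|y|_\infty,\ \|Hy'\|\}\le M^{1/4}\|Yy+Hy\|. \tag{13}$$

*Here $y$ is arbitrary, and $y'$ is any vector obtained from $y$ by permuting coordinates that have the same $Z_j$ and setting some coordinates to zero.*

The proof compares random sums of different lengths. Related ideas are used by Alon and Milman [20] and Talagrand [21] to find $\ell_\infty$ or Euclidean subspaces. No single length need suit all $y$, so we will add sums of several lengths with geometric weights.

### A. Random Sums

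By John's theorem [22], each $Z_j$ carries a random vector $h$ of norm one such that $\mathbb Ef(h)^2\le1/k$ for every real-linear functional $f$ of norm at most one. Multiply it by an independent uniform phase. Use the same distribution for equal subspaces.

With independent copies $h_{j,b}$, define

$$H_K(y)=\operatorname{Re}\sum_jy_j\sum_{b=1}^Kh_{j,b},\qquad \varphi_K(y)=\mathbb E\|H_K(y)\|.$$

By symmetry and convexity, $\varphi_K(y)$ depends only on the moduli $|y_j|$, and is nondecreasing in each of them and in $K$. It is invariant under the permutations in Prop. 4.

At least one of $\operatorname{Re}h$ and $\operatorname{Im}h$ has norm at least $1/2$. Using the uniform phase, and then changing the sign of one summand, we obtain

$$\Pr\big(\|H_K(y)\|\ge|y|_\infty/2\big)\ge\tfrac14,\qquad \varphi_K(y)\ge|y|_\infty/8. \tag{14}$$

We use Talagrand's concentration inequality in the following form [23]. Let $\zeta_i$ be independent centered vectors in a finite-dimensional real normed space. Suppose that $\|\zeta_i\|\le b$, and that $\sum_i\mathbb Ef(\zeta_i)^2\le b^2$ whenever $\|f\|\le1$. Then $Z=\|\sum_i\zeta_i\|$ satisfies

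$$\Pr\big(|Z-\mathbb EZ|>\tfrac12\mathbb EZ+c_0bu\big)\le2e^{-u},\qquad u\ge1, \tag{15}$$

with an absolute constant $c_0$. This applies to $H_K(y)$, with $b=|y|_\infty$, whenever $MK\le k$.

Use Eq. (15) with $u=1$ if $\varphi_K(y)\ge4c_0|y|_\infty$, and Eq. (14) otherwise. This gives an absolute $c_1>0$ such that

$$\Pr\big(\|H_K(y)\|\ge c_1\varphi_K(y)\big)\ge\tfrac14. \tag{16}$$

Put $Q=M^3$. Below, $f$ ranges over the unit ball of the dual of the real part of the space.

**Lemma 4.** *Let $K\le Q^{30}$. With probability $1-O(M^{-1/2}\log M)$,*

$$\|H_K(y)\|\le160(1+\log M)\,\varphi_{QK}(y)\quad\text{for all }y.$$

*Proof:* Write $\xi_j=\sum_{b\le K}h_{j,b}$ and $|\xi|_f=|f(\operatorname{Re}\xi)|+|f(\operatorname{Im}\xi)|$. Let $\xi_{j,1},\dots,\xi_{j,Q}$ be independent copies of $\xi_j$.

For $a\ge0$, symmetrization and the contraction inequality for Rademacher averages [24, Chs. 4 and 6] give

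$$\mathbb E\sup_f\sum_{j,l}a_j|f(\operatorname{Re}\xi_{j,l})|\le MQ\sqrt{K/k}\,|a|_\infty+2\varphi_{QK}(a)\le10\varphi_{QK}(a).$$

The same bound holds for the imaginary parts. Hence

$$\mathbb E\sup_f\sum_{j,l}a_j|\xi_{j,l}|_f\le20\varphi_{QK}(a). \tag{17}$$

Consider a vector $a$ with exactly $r\ge1$ nonzero entries, all integer powers of $2$. Call it *light* if $\varphi_{QK}(a)\le r/80$. Let $\mathcal E(a)$ be the event that some $f$ satisfies $a_j|\xi_j|_f\ge1$ throughout the support of $a$. We claim that, for light $a$,

$$\Pr(\mathcal E(a))\le2\,(2/\sqrt Q)^r. \tag{18}$$

We use double sampling, as in [25]. For each $j$ in the support, draw $Q+1$ copies and select one uniformly to be $\xi_j$. The selected and unselected copies are independent.

Let $\mathcal F$ be the event that no $f$ satisfies $a_j|\xi_{j,l}|_f\ge1$ for $r/2$ or more unselected copies. By Eq. (17) and Markov's inequality, $\Pr(\mathcal F)\ge1/2$.

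Condition on all the copies, before selection. If $\mathcal E(a)$ can occur, fix one selection and one $f$ for which it does. For $\mathcal F$ to hold, the actual selection must agree with this fixed selection in more than $r/2$ places. This has probability at most $2^rQ^{-r/2}$. Thus $\Pr(\mathcal E(a)\cap\mathcal F)\le2^rQ^{-r/2}$, and independence gives Eq. (18).

If $a$ is light and $\mathcal E(a)$ is possible, its nonzero entries lie in $[1/(2K),M]$. There are at most $(O(M\log M))^r$ such vectors with support size $r$. Summing Eq. (18), we find that with the stated probability no light $a$ has $\mathcal E(a)$.

Assume this is so, and fix $y$ with $H_K(y)\ne0$. Let $f$ norm $H_K(y)$. The numbers $|y_j||\xi_j|_f$ sum to at least $\|H_K(y)\|$. Hence, for some $r$, the $r$th largest of them, denoted $t$, satisfies

$$rt\ge\|H_K(y)\|/(1+\log M).$$

On the corresponding $r$ coordinates, round $|y_j|/t$ up to a power of $2$ to obtain $a_j$. Set the other entries to zero. Then $\mathcal E(a)$ holds, so

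$$r/80<\varphi_{QK}(a)\le2\varphi_{QK}(y)/t.$$

The last two inequalities prove the lemma. ■

**Lemma 5.** *Let $K\le Q^{31}$. For every fixed $y\ne0$ and every fixed real vector $x$,*

$$\Pr\big(\|x+H_{QK}(y)\|<\tfrac12c_1\varphi_K(y)\big)\le2e^{-Q/64}.$$

*Proof:* In distribution, $H_{QK}(y)=\sum_{l\le Q}\varepsilon_lG_l$, where the $G_l$ are independent copies of $H_K(y)$ and the $\varepsilon_l$ are independent random signs. Let $f_l$ norm $G_l$, and put $t=c_1\varphi_K(y)$.

Call $l$ *fresh* if $\|G_l\|\ge t$ and $|f_p(G_l)|\le t/(2Q)$ for all $p<l$. By Eqs. (14), (16) and Chebyshev's inequality, the probability of this event, given the preceding $G_p$, is at least

$$\frac14-\frac{256\,Q^3MK}{c_1^2k}\ge\frac18.$$

Here we used $Q^3MK\le M^{103}$. By the Chernoff bound, there are at least $Q/16$ fresh indices except with probability $e^{-Q/64}$.

Condition on all the $G_l$ and on the signs at indices that are not fresh. If two choices of the remaining signs first differ at $p$, applying $f_p$ shows that their sums are at distance at least $2t-t=t$. At most one choice therefore lies in the open ball of radius $t/2$ about $-x$. The probability in the lemma is at most $e^{-Q/64}+2^{-Q/16}$. ■

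### B. Combining Several Lengths

*Proof of Prop. 4:* Put $\Gamma=M^{1/5}$ and $K_l=Q^{2l}$ for $0\le l\le16$. Take independent maps $H^{(l)}$ distributed as $H_{K_l}$, and define

$$H=\sum_{l=0}^{16}\Gamma^{-l}H^{(l)},$$

$$\psi(y)=\max\Big\{\max_{l<16}\Gamma^{-l}\varphi_{QK_l}(y),\ \ \Gamma^{-16}\varphi_{K_{16}}(y)\Big\}.$$

The map $H$ has the required form, with $\|h_j\|\le17M^{96}\le M^{97}$. Also $\psi(y')\le\psi(y)$ and $|y|_\infty\le8\psi(y)$. It suffices to show that, for some realization and some absolute $c_2$,

$$\|Hy\|\le c_2(\log M)\,\psi(y),\qquad \psi(y)\le c_2\Gamma\|Yy+Hy\| \tag{19}$$

for all $y$. Indeed, Eq. (13) then follows for large $M$.

Fix $y$ with $|y|_\infty=1$. Since $\Gamma^{-16}Q=M^{-1/5}$, Eq. (15) gives

$$\Gamma^{-16}\|H^{(16)}y\|\le2\psi(y) \tag{20}$$

except with probability $2e^{-Q}$.

Suppose the maximum defining $\psi(y)$ is attained at some $l<16$. Condition on all maps except $H^{(l+1)}$, and apply Lemma 5 with $K=QK_l$. Except with probability $2e^{-Q/64}$,

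$$\|Yy+Hy\|\ge c_1\psi(y)/(2\Gamma).$$

Suppose instead that it is attained by the last term, and put $K=K_{16}$. The difference of two independent copies of $H_K(y)$ is distributed as $H_{2K}(y)$. Thus, for fixed $x$,

$$\Pr(\|x+H_K(y)\|<t)^2\le\Pr(\|H_{2K}(y)\|<2t).$$

Take $2t=\varphi_K(y)/2-c_0Q$, and apply Eq. (15) after conditioning on the other maps. Except with probability $2e^{-Q/2}$,

$$\|Yy+Hy\|\ge\psi(y)/4-c_0M^{-1/5}/2\ge\psi(y)/8.$$

The set $\{|y|_\infty=1\}$ has a $4^{-M}$-net of size $\exp(O(M^2))$. Since $Q=M^3$, these estimates hold simultaneously on the net with probability close to one.

All the functions of $y$ involved have Lipschitz constants at most $2^{M+1}$, while $\psi(y)\ge1/8$. So the estimates extend to all $y$ after changing absolute constants. This proves the second inequality of Eq. (19). The first follows from the extension of Eq. (20), together with Lemma 4 for $l<16$. ■

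## V. Construction of the Completed Basis

*Proof of Prop. 1(a):* Choose the least $m$ that is sufficiently large in the sense of Section III-A and satisfies $m\ge s$ and $m\ge10/\epsilon$. Apply Prop. 3 to an Auerbach basis $b_1,\dots,b_s$ of $S$.

*The subspace.* Use coordinates $j=(c,a,l)$, with $c\in\mathcal R$, $1\le a\le s$, and $0\le l<d$. There are at most $\nu sd\le64m^{11}\le M$ of them. Set $Z_j=Z_c$ and $\lambda_j=\lambda_c$. Define

$$Yy=\tau^{-1}\operatorname{Re}\sum_jy_ju_j.$$

Since $\|Yy\|\preceq|y|_\infty$, Prop. 4 applies and gives $H$. Put

$$\bar V=\operatorname{range}(Y+H),\qquad V_0=\{x\in X:qx\in\bar V\},$$

with $\bar V=\{0\}$ if $\mathcal R$ is empty. Then $\dim V_0\le\dim E+2M\preceq1$. For $x\in X$, we have $\operatorname{dist}(x,V_0)=\operatorname{dist}(qx,\bar V)$.

*Completeness.* Let $v\in V_0$, and write $qv=Yy+Hy$. Define the shifted coordinates

$$y'_{c,a,0}=0,\qquad y'_{c,a,l+1}=y_{c,a,l}\quad(l<d-1),$$

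and put $y''_j=\lambda_jy_j+8\delta y'_j$. Since $\hat P$ is real,

$$\hat Pqv-(Y+H)y''=(\hat PYy-Yy'')+\operatorname{Re}\sum_jy_j(\hat P-\lambda_j)h_j-8\delta Hy'.$$

By Eq. (9), the first term has norm $\preceq2^{-d}|y|_\infty$, which is at most $|y|_\infty/M$. By Eq. (8), the second has norm at most $2\tau M^{98}|y|_\infty\le|y|_\infty/M$.

The vector $y'$ is of the form allowed in Eq. (13). Therefore

$$\operatorname{dist}(Pv,V_0)\le\big(2\tau+2M^{-3/4}+8\delta M^{1/4}\big)\|v\|\le\frac9m\|v\|.$$

*Approximation of the original basis.* Fix $a$. Let $y$ equal $\tau$ at all coordinates $(c,a,0)$ and zero elsewhere. By Eq. (10), $\|Yy-qb_a\|\preceq2^{-d}$, while $\|Hy\|\le\tau M^{98}=M^{-2}$. Thus some $v_a\in V_0$ satisfies $\|v_a-b_a\|\le1/M$.

*Exact containment.* Let $b_a^*$ be the Auerbach coordinate functionals, extended to $X$, and define

$$Ux=x+\sum_{a=1}^sb_a^*(x)(v_a-b_a).$$

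Then $Ub_a=v_a$ and $\|U-I\|\le s/M\le m^{-11}$. The space $V=U^{-1}V_0$ contains $S$.

Given $v\in V$, choose $w\in V_0$ nearest to $PUv$. Then

$$\|Pv-U^{-1}w\|\le\big(9/m+O(m^{-11})\big)\|v\|\le\epsilon\|v\|.$$

Finally, $\dim V\le m^{O(1)}\le(2s/\epsilon)^\kappa$ for a suitable absolute $\kappa$. ■

## VI. The Case of Nonlinear Equations: A Limit to Completion

For the optimal stopping problem considered in [1], with zero stopping costs, the mapping is

$$T(x)=g+\alpha P\min\{0,x\}.$$

The analog of Eq. (2) is

$$\operatorname{dist}\big(P\min\{0,v\},V\big)\le\epsilon\|v\|,\qquad\forall\,v\in V. \tag{21}$$

A single example shows that Prop. 1 has no counterpart for this property. It also shows that the bound in Prop. 1 must grow at least linearly in $1/\epsilon$.

**Example 3.** Let $n$ be an odd prime, and let $P$ be the cyclic shift on $n$ states. Let $\phi$ be the Legendre symbol, with its value at zero changed to $1$. By the formula for Gauss sums, the circulant matrix with columns $P^t\phi$, $0\le t<n$, has spectral norm at most $\sqrt n+1$.

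Suppose each column is within $1/2$ of $V$ in the maximum norm. Its Euclidean projection on $V$ then has squared length at least $3n/4$. Summing over the columns gives

$$3n^2/4\le(\sqrt n+1)^2\dim V,$$

and hence $\dim V\ge n/4$. □

**Proposition 5.** *For the chain of Example 3 and the maximum norm, $\dim V\ge n/4$ in each of the following cases.*

*(a) $V$ contains $\phi$ and is $\epsilon$-complete with $\epsilon\le2/(5n)$.*

*(b) $V$ contains $\phi$ and the constants, and satisfies Eq. (21) with $\epsilon\le1/16$.*

*Proof:* For (a), start with $v_0=\phi$ and choose $v_{t+1}\in V$ nearest to $Pv_t$. For $t<n$,

$$\|v_t-P^t\phi\|\le(1+\epsilon)^t-1<1/2.$$

For (b), suppose $v\in V$ is within $1/2$ of a vector $u$ with entries $\pm1$. Then

$$u=1+2\min\{0,v-\tfrac12\}-2\min\{0,v+\tfrac12\}.$$

Since $\|v\pm\frac12\|\le2$, Eq. (21) gives $\operatorname{dist}(Pu,V)\le8\epsilon\le1/2$. By induction, every $P^t\phi$ is within $1/2$ of $V$.

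In both cases, Example 3 applies. ■

## VII. Discussion

For a single policy on a finite state space, approximate closure under the transition matrix can always be obtained with polynomially many basis functions, in any norm in which that matrix is nonexpansive. The number of states is therefore no obstacle to the existence of a basis with the guarantees of Prop. 2.

We have not shown how to find such a basis by simulation and low-order calculation. The construction uses global information about $P$. Example 1 suggests that some such information is needed, since the result can fail in the limit of increasingly fine discretizations.

Our exponent $\kappa$ is large, and its best value remains open. We have also not shown that the approximation of $Pv$ in Eq. (2) can be chosen to depend linearly on $v$. A positive answer would give a linear model of the dynamics on a basis of polynomial size, in every norm covered here.
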